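# Tight Per-Component Sample Complexity of Monotone and Affine Composite Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex composite finite-sum problems and, more generally, monotone inclusions whose operator is a sum of $n$ components with Lipschitz constants $L_1,\dots,L_n$. We ask how accurate a randomized algorithm can be if it samples component $i$ about $N_i$ times in expectation, for arbitrary $N_1,\dots,N_n$. We show that the best dimension-free bound on the expected gap over a ball of radius $R$ is $R^2(\sum_i L_i^2/N_i^2)^{1/2}$, up to absolute constants. A SAGA-type method with one sample per iteration attains it. The lower bound holds for all randomized algorithms, already for linear systems accessed by matrix-vector products. In that model it also settles composite problems with a Lipschitz convex outer function and affine inner mappings. As a consequence, the factor $\sqrt n\sum_i L_i$ in the known total complexities improves to $(\sum_i L_i^{2/3})^{3/2}$, which is optimal. We also give upper and lower bounds on linear rates under strong monotonicity.

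## 1. Introduction

Our starting point is the composite finite-sum problem

$$\underset{x\in\mathbf R^d}{\text{minimize}}\quad \Phi(x)=f\Big(\sum_{i=1}^n g_i(x)\Big)+r(x), \tag{1}$$

where $f:\mathbf R^p\to\mathbf R$ and $r:\mathbf R^d\to\mathbf R\cup\{\infty\}$ are closed and convex, and each $g_i:\mathbf R^d\to\mathbf R^p$ is smooth. We write $g=\sum_i g_i$ and absorb any factor $1/n$ into the components.

We assume that $x\mapsto\langle y,g(x)\rangle$ is convex for every $y\in\operatorname{dom}f^*$. This holds if $g$ is affine, or if $f$ is nondecreasing and $g$ has convex coordinates. Problem (1) is then a special case of the monotone inclusion

$$\text{find } z\ \text{ such that }\ 0\in B(z)+G(z),\qquad G=\sum_{i=1}^n G_i. \tag{2}$$

Indeed, we can take $z=(x,y)$, $B=(\partial r,\partial f^*)$ and

$$G_i(x,y)=\big(g_i'(x)^Ty,\ -g_i(x)\big). \tag{3}$$

A *sample* of component $i$ is one evaluation of $G_i$. For (1), this is one forward pass and one backward pass through $g_i$.

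A basic example is policy evaluation with linear function approximation, whose finite-sample form is

$$\underset{x}{\text{minimize}}\quad \Big\|\sum_{i=1}^n(A_ix-b_i)\Big\|. \tag{4}$$

Another is portfolio selection, where $g(x)$ lists the returns in $n$ scenarios and $f$ is a convex risk measure.

Zhang & Xiao (2019) introduced the C-SAGA method for (1) with a smooth, possibly nonconvex $f$. It keeps one reference point per component, never synchronizes them, and can run with one sample per iteration. In that mode, however, its guarantee is of the same order as that of the full gradient method.

Unsynchronized reference points allow each component to be visited at its own frequency. This matters because components can differ greatly in sensitivity and in price. We therefore ask for the whole trade-off between the sample counts of the individual components.

An *allocation* is a vector $N=(N_1,\dots,N_n)$ of positive integers. An algorithm *respects* $N$ if, on every instance, it samples component $i$ at most $N_i+1$ times in expectation. The extra sample pays for initialization. When $G_i$ is $L_i$-Lipschitz, we show that the value of an allocation is determined by the single number

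$$\sigma=\Big(\sum_{i=1}^n\frac{L_i^2}{N_i^2}\Big)^{1/2}. \tag{5}$$

### 1.1. Related Work

Put $\Lambda=\sum_iL_i$. Balamurugan & Bach (2016) extended SVRG and SAGA to monotone operators, and Du et al. (2017) applied such methods to policy evaluation. Following Carmon et al. (2019), Alacaoglu & Malitsky (2022) reached gap $\epsilon$ with $O(n+\sqrt n\,\Lambda R^2/\epsilon)$ samples, using importance sampling. For strongly monotone saddle problems with additional $H_i$-smooth convex terms, Jin et al. (2022) obtained $\widetilde O(n+\sum_i\sqrt{H_i/\mu}+\sqrt n\,\Lambda/\mu)$. The factor $\sqrt n\,\Lambda$ arises from snapshots at which all components are evaluated together.

Sliding methods (Lan, 2016) evaluate different terms at different rates. Their recursive versions (Borodich & Kovalev, 2025; see also Nguyen & Gasnikov, 2026) are designed for a few terms and lose a constant factor at each level. Zhang & Jaillet (2025) allow arbitrary deterministic update rates for the dual blocks of a bilinearly coupled problem. In their bound the contributions of the blocks add up, whereas in (5) they add in squares.

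The lower bounds of Han et al. (2021) and the optimality results of Zhou (2026) concern the total number of samples, with the factor $\sqrt n$ measured against a mean-square Lipschitz constant. Peng et al. (2026) proved a $\sqrt n$ lower bound for nonconvex minimization with individually smooth components. None of these results treats arbitrary allocations.

### 1.2. Contributions and Outline

Section 2 presents a method called Tethered SAGA. Section 3 shows that it respects any given allocation and has expected gap at most $5\sigma R^2$. Only the sum $G$ needs to be monotone. Section 4 shows that the same method converges linearly under strong monotonicity, and that smooth convex terms can be added at their accelerated cost.

Section 5 proves that no randomized algorithm respecting $N$ can guarantee an expected gap below a constant multiple of $\sigma R^2$. No logarithmic factor is lost, however many scales the $N_i$ span. If a sample of component $i$ costs $c_i$, then the optimal expected cost of reaching gap $\epsilon$, counting one initial pass, is

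$$\Theta\Big(\sum_i c_i+\Big(\sum_i(c_iL_i)^{2/3}\Big)^{3/2}\frac{R^2}{\epsilon}\Big).$$

For unit prices, Hölder's inequality gives $(\sum_iL_i^{2/3})^{3/2}\le\sqrt n\,\Lambda$. For example, if $L_i=i^{-3/2}$, the left side is $\Theta(\log^{3/2}n)$ and the right side is $\Theta(\sqrt n)$. An additive guarantee $\sum_iL_i/N_i$, even with its best allocation, also gives the factor $\Theta(\sqrt n)$ in this example.

The lower bounds use a very large dimension. For problem (1), we claim tightness only for affine $g_i$ and the oracle (3). An oracle that returns whole Jacobians would reveal an affine problem in one pass. We do not treat nonconvex outer functions.

## 2. The Tethered SAGA Method

Given an allocation $N$, define

$$T=\sum_iN_i,\qquad p_i=\frac{N_i}{T},\qquad w_i=\Big(\frac{L_i}{N_i\sigma}\Big)^2. \tag{6}$$

Both $(p_i)$ and $(w_i)$ sum to one. As in SAGA (Defazio et al., 2014), we store a reference point $\alpha_i$ and the value $G_i(\alpha_i)$ for each component.

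**Algorithm 1** Tethered SAGA (T-SAGA)

1. **input:** $z^0\in\operatorname{dom}B$, allocation $N$, step size $\eta>0$.
2. Set $u^1=\alpha_1^1=\dots=\alpha_n^1=z^0$ and $Y_1=\sum_iG_i(z^0)$.
3. **for** $t=1,\dots,T$ **do**
   - Let $z^t$ be the solution of
     $$0\in\eta\big(B(z)+Y_t\big)+(z-u^t)+\sum_jp_jw_j(z-\alpha_j^t). \tag{7}$$
   - Draw an index $i$ with probability $p_i$, and compute $\delta_i^t=G_i(z^t)-G_i(\alpha_i^t)$.
   - Set $u^{t+1}=z^t-(\eta/p_i)\delta_i^t$ and $Y_{t+1}=Y_t+\delta_i^t$.
   - Set $\alpha_i^{t+1}=z^t$, and $\alpha_j^{t+1}=\alpha_j^t$ for $j\ne i$.
4. **output:** the average $\bar z=\frac1T\sum_{t=1}^Tz^t$ and the last point $u^{T+1}$.

Step (7) is one resolvent of $B$. If $\sum_jp_jw_j\alpha_j^t$ is updated incrementally, an iteration also needs only one sample and a constant number of vector operations. The method respects $N$.

The last term in (7) ties the iterate to every reference point, with a strength matched to the noise from that component. It is a per-component form of the negative momentum of Allen-Zhu (2017), which Alacaoglu & Malitsky (2022) use with a single snapshot. The update of $u$ is a sampled version of the correction step of Tseng (2000).

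## 3. Convergence Analysis: Sublinear Rates

**Assumption 1.** *The operator $B$ is maximal monotone. Each $G_i$ is $L_i$-Lipschitz on $\operatorname{dom}B$, with $L_i>0$. The sum $G$ is monotone on $\operatorname{dom}B$.*

We measure accuracy by the restricted gap

$$\mathrm{Gap}_R(\hat z)=\sup\big\{\langle v,\hat z-z\rangle:\ \|z-z^0\|\le R,\ v\in B(z)+G(z)\big\}.$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 with $\eta=1/(2\sigma T)$ satisfies, for every $R>0$,*

$$\mathbf E[\mathrm{Gap}_R(\bar z)]\le5\sigma R^2.$$

**Corollary 1.** *Consider (1) under the convexity assumptions of Section 1. Suppose that $f$ is $\ell_f$-Lipschitz, each $g_i$ is $\ell_i$-Lipschitz, and each $g_i'$ is $\ell_i'$-Lipschitz in the spectral norm. Suppose also that $\|x^0-x^*\|\le R$ for a minimizer $x^*$. After a rescaling of $y$, Algorithm 1 gives*

$$\mathbf E[\Phi(\bar x)-\Phi(x^*)]\le25\,\ell_f\Big(\sum_i\frac{(\ell_iR+\ell_i'R^2)^2}{N_i^2}\Big)^{1/2}.$$

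### 3.1. Outline of Analysis

All proofs are in the appendices. Let $\mathbf E_t$ denote expectation over the index drawn at iteration $t$. For the analysis, we define $\delta_i^t$ for every $i$, although only one of these vectors is computed. Let $\xi^t\in B(z^t)$ be the element selected in (7), and put

$$v^t=\xi^t+Y_t+\sum_i\delta_i^t.$$

Since $Y_t=\sum_iG_i(\alpha_i^t)$, we have $v^t\in B(z^t)+G(z^t)$. The Lyapunov function and the staleness of the table are

$$V_t(z)=\|u^t-z\|^2+\sum_iw_i\|\alpha_i^t-z\|^2,\qquad \Delta_t=\sum_ip_iw_i\|\alpha_i^t-z^t\|^2.$$

The first lemma is an identity that does not depend on how $Y_t$ and $\delta_i^t$ are defined.

**Lemma 1.** *For every $z$,*

$$\mathbf E_tV_{t+1}(z)=V_t(z)-2\eta\langle v^t,z^t-z\rangle-\|u^t-z^t\|^2-\Delta_t+\sum_i\frac{\eta^2}{p_i}\|\delta_i^t\|^2.$$

If $\eta\le1/(2\sigma T)$, then $\eta L_i/p_i\le\sqrt{w_i}/2$. Hence

$$\frac{\eta}{p_i}\|\delta_i^t\|\le\frac{\sqrt{w_i}}2\|z^t-\alpha_i^t\|,\qquad \sum_i\frac{\eta^2}{p_i}\|\delta_i^t\|^2\le\frac{\Delta_t}4. \tag{8}$$

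The remaining part of $\Delta_t$ lets us take the supremum over $z$ inside the expectation.

**Lemma 2.** *Under the hypotheses of Theorem 1,*

$$\mathbf E\Big[\sup_{\|z-z^0\|\le R}\ \frac1T\sum_{t=1}^T\langle v^t,z^t-z\rangle\Big]\le5\sigma R^2.$$

## 4. Linear Convergence of T-SAGA

### 4.1. Strongly Monotone Operators

**Assumption 2.** *The operator $B+G$ is $\mu$-strongly monotone with $\mu>0$, and the inclusion has a solution $z^*$.*

Write $N_{\min}=\min_iN_i$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with $\eta=1/(2\sigma T)$ satisfies*

$$\mathbf E\|u^{T+1}-z^*\|^2\le2\exp\Big(-\tfrac14\min\Big\{\frac\mu\sigma,\ N_{\min}\Big\}\Big)\|z^0-z^*\|^2.$$

The method uses no restarts and does not need to know $\mu$.

### 4.2. Additional Smooth Convex Terms

Now consider

$$0\in B(z)+\sum_i\big(G_i(z)+\nabla h_i(z)\big), \tag{9}$$

where each $h_i$ is convex on the whole space and has an $H_i$-Lipschitz gradient, with $H_i>0$. A sample consists of one evaluation of $G_i$ and one of $\nabla h_i$.

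We handle the new terms by sampled negative momentum, as in Zhou et al. (2019). Keep further reference points $\beta_i^t$, with $\beta_i^1=z^0$, and put

$$\tau_i=\frac{p_i}{p_i+2\eta H_i},\qquad \hat\beta_i^t=(1-\tau_i)\beta_i^t+\tau_iz^t.$$

Algorithm 1 changes in three places:

- Add $\sum_i\nabla h_i(z^0)$ to $Y_1$.
- Add $\nabla h_i(\hat\beta_i^t)-\nabla h_i(\beta_i^t)$ to $\delta_i^t$.
- Set $\beta_i^{t+1}=\hat\beta_i^t$ for the sampled index only.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, with $z^*$ the solution of (9). Let $\chi=\max_iH_i/N_i^2$ and $\eta=\frac1{2T}\min\{1/\sigma,\ 1/\sqrt{\mu\chi}\}$. The modified method satisfies*

$$\mathbf E\|u^{T+1}-z^*\|^2\le\Big(2+n+\sum_i\frac{H_i}\mu\Big)\exp\Big(-\tfrac14\min\Big\{\frac\mu\sigma,\sqrt{\frac\mu\chi},N_{\min}\Big\}\Big)\|z^0-z^*\|^2.$$

## 5. Lower Bounds

In this section $z^0=0$. An algorithm may choose its indices, query points, stopping time and output by arbitrary measurable randomized rules. We write $n_i$ for the number of samples it takes of component $i$.

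Consider linear systems $\sum_iA_iz=b$ with solution $z^*$. The vector $b$ is known. A sample of component $i$ returns $A_iz$ and $A_i^Tz'$ for two vectors $z,z'$ chosen by the algorithm.

**Theorem 4.** *Let $N$ be an allocation, $0<\mu\le\Lambda/192$ and $R>0$. Consider the systems, in all dimensions, in which each $A_i$ is monotone with $\|A_i\|\le L_i$, the sum $\sum_iA_i$ is $\mu$-strongly monotone, and $\|z^*\|=R$. Suppose that on every such system an algorithm satisfies*

$$\sum_iw_i\,\mathbf E[n_i]/N_i\le2, \tag{10}$$

*as it does if it respects $N$. Then on one of these systems its output $\hat z$ satisfies*

$$\|\hat z-z^*\|\ge\tfrac16\exp(-2^{25}\mu/\sigma)\,R$$

*with probability at least $1/4$.*

**Corollary 2.** *For every allocation $N$, the best worst-case guarantees over all dimensions, among algorithms respecting $N$, are as follows. The implied constants are absolute.*

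1. *Under Assumption 1, $\mathbf E[\mathrm{Gap}_R]=\Theta(\sigma R^2)$.*
2. *In the setting of Corollary 1, with affine $g_i$ and the oracle (3), the expected objective error is $\Theta\big(\ell_fR\,(\sum_i\ell_i^2/N_i^2)^{1/2}\big)$.*

Condition (10) also covers algorithms that adapt their allocation to the instance. This yields the optimal total cost.

**Corollary 3.** *Let a sample of component $i$ cost $c_i>0$, and put $c=\sum_ic_i$ and $Z=\sum_i(c_iL_i)^{2/3}$.*

1. *Under Assumption 1, the least worst-case expected cost $C$ of ensuring $\mathbf E[\mathrm{Gap}_R]\le\epsilon$ satisfies $C+c=\Theta(c+Z^{3/2}R^2/\epsilon)$.*
2. *Under Assumptions 1 and 2, with $\mu\le\Lambda/192$ and $\epsilon\le10^{-5}$, let $C$ be the corresponding cost of ensuring $\mathbf E\|\hat z-z^*\|^2\le\epsilon\|z^*\|^2$. Then*
$$C=O\big((c+Z^{3/2}/\mu)\log(1/\epsilon)\big),\qquad C+c=\Omega\big((Z^{3/2}/\mu)\log(1/\epsilon)\big).$$

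For completeness, we also record the classical lower bound of Nesterov (2004) in the present model.

**Proposition 1.** *For every algorithm respecting $N$, there is an instance of (9) satisfying the hypotheses of Theorem 3, with $z^*\ne0$, on which $\|\hat z-z^*\|\ge\frac12\exp(-10\sqrt{\mu/\chi})\|z^*\|$ with probability at least $1/4$.*

Thus the exponents in Theorems 2 and 3 are optimal up to constants whenever $\mu\le\Lambda/192$ and $N_{\min}$ is not the smallest term in the minimum.

### 5.1. Outline of Analysis

The solution of the hard system records the history of an orthogonal evolution, as in the clock construction of Feynman (1985). Component $i$ slowly rotates its own two-state registers, one for each time interval of length about $\Lambda/(N_i\sigma)$. Registers with overlapping intervals evolve simultaneously, so fast components do not disturb slow ones.

Registers with disjoint intervals can only be switched on in chronological order, as in the heaps of Viennot (1986). The solution is therefore spread over many patterns of switches, each of which demands its own order of samples. We show that no single sampling sequence serves most of them.

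**Parameters.** Call $i$ *active* if $N_i\sigma\le2\Lambda$. An inactive index has $\sqrt{w_i}<L_i/(2\Lambda)$, so

$$\sum_{i\text{ active}}w_i\ge\tfrac34. \tag{11}$$

Choose powers of two $\lambda_i\ge1$, for active $i$, and $K$ such that

$$\frac{2\Lambda}{N_i\sigma}\le\lambda_i<\frac{4\Lambda}{N_i\sigma},\qquad 2^{15}\frac\Lambda\sigma\le K<2^{16}\frac\Lambda\sigma.$$

Put $\kappa_i=\sqrt{w_i}/(8\lambda_i)$ and $q=1-96\mu/\Lambda\ge1/2$. Then $\lambda_i$ divides $K$, and

$$\lambda_i/K\le2^{-13}/N_i,\qquad \kappa_i\le L_i/(16\Lambda). \tag{12}$$

**Tiles.** For each active $i$, cut $\{1,\dots,2K\}$ into consecutive intervals of length $\lambda_i$. Such an interval, together with its label $i$, is a *tile*. Let $I_i(k)$ be the tile with label $i$ that contains $k$. Write $I\prec J$ if $I$ ends before $J$ begins.

Let $\mathcal H$ have an orthonormal basis $e_S$ indexed by the sets $S$ of tiles. Define $X_Ie_S=0$ if $I\prec J$ for some $J\in S$. Otherwise, define

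$$X_Ie_S=\begin{cases}e_{S\cup\{I\}},&I\notin S,\\-e_{S\setminus\{I\}},&I\in S.\end{cases} \tag{13}$$

Each $X_I$ is skew-symmetric and has norm at most one. Put

$$\Omega_k=\sum_{i\text{ active}}\kappa_iX_{I_i(k)},\qquad \psi_0=e_\emptyset,\qquad \psi_k=(\mathrm{Id}-\Omega_k)^{-1}(\mathrm{Id}+\Omega_k)\psi_{k-1}. \tag{14}$$

Since $\Omega_k$ is skew-symmetric, every $\psi_k$ is a unit vector.

**The system.** The unknown is $z=(x_0,\dots,x_{2K},m_1,\dots,m_{2K})$, with blocks in $\mathcal H$. Write

$$d_k=x_k-qx_{k-1},\qquad s_k=x_k+qx_{k-1}-2m_k.$$

Define $P$ and $b$ by

$$\langle Pz,z'\rangle=\langle x_0,x_0'\rangle+\sum_{k=1}^{2K}\Big(\langle d_k,m_k'\rangle+\langle s_k,\tfrac12d_k'+s_k'\rangle\Big),\qquad \langle b,z'\rangle=\frac\Lambda{16}\langle\psi_0,x_0'\rangle.$$

Let $\mathbf X_i$ act as $X_{I_i(k)}$ on each block $m_k$ and as zero on each block $x_k$. Set

$$A_i=\frac{L_i}{16}P-\frac{\Lambda\kappa_i}8\mathbf X_i, \tag{15}$$

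omitting the second term when $i$ is inactive.

**Lemma 3.** *Each $A_i$ is monotone with $\|A_i\|\le L_i$, and $\sum_iA_i$ is $\mu$-strongly monotone. The solution has $x_k^*=q^k\psi_k$ and $\|z^*\|^2\le4(K+1)$.*

Let $\mathsf S$ be a random set of tiles with $\Pr(\mathsf S=S)=\langle\psi_K,e_S\rangle^2$. For any set $S$, let $S_k$ consist of its tiles that end at or before $k$.

**Lemma 4.** *Let $I,J\subseteq\{1,\dots,K\}$ be tiles with distinct labels $i,j$.*

1. *If $I$ begins at $k+1$ and the event $\mathcal E$ is determined by $\mathsf S_k$, then $\Pr(I\in\mathsf S,\ \mathcal E)\ge\frac{w_i}{32}\Pr(\mathcal E)$.*
2. *$\Pr(I,J\in\mathsf S)\le w_iw_j/128$.*
3. *For $k\ge K$, if $S$ is drawn with probability $\langle\psi_k,e_S\rangle^2$, then $S_K$ has the law of $\mathsf S$.*

*Parts 1 and 3 do not require a second label.*

A set $S$ *fits* a sequence $(i_1,\dots,i_{\bar t})$ if there is a map $t:S\to\{1,\dots,\bar t\}$ such that $i_{t(I)}$ is the label of $I$, and $t(I)<t(J)$ whenever $I\prec J$. Subsets of a fitting set also fit. The next lemma is the main step.

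**Lemma 5.** *For every fixed sequence in which each $i$ occurs $n_i$ times,*

$$\pi:=\Pr(\mathsf S\text{ fits})\le\frac13+\frac1{18}\sum_i\frac{w_i(n_i+1)}{N_i}.$$

The last lemma reduces arbitrary algorithms to linear spans. It uses a random rotation, a device also used by Woodworth & Srebro (2016) and, for matrix-vector oracles, by Chewi et al. (2023).

Let $\mathcal X_1,\dots,\mathcal X_n$ be finite families of matrices on $\mathbf R^D$, and let $\psi_0\in\mathbf R^D$ and $e\in\mathbf R^M$ be unit vectors. Let $Q$ be a uniformly random orthogonal map of $\mathbf R^D\otimes\mathbf R^M$. An algorithm is given $Q(\psi_0\otimes e)$. In a sample of index $i$, it submits at most $k_0$ vectors $v$ and receives $Q(X\otimes\mathrm{Id})Q^Tv$ for all $X\in\mathcal X_i$. After $\bar t$ samples it outputs at most $k_0$ vectors. Define

$$\mathcal U_0=\operatorname{span}\{\psi_0\},\qquad \mathcal U_t=\mathcal U_{t-1}+\sum_{X\in\mathcal X_{i_t}}X\,\mathcal U_{t-1}.$$

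**Lemma 6.** *Suppose $\mathbf E[\bar t]\le T_0$, and let $M$ be large enough in terms of $D$, $k_0$ and $T_0$. With probability at least $11/12$, every output vector $\hat x$ satisfies*

$$\|\hat x-Q(\psi\otimes e)\|^2\ge\tfrac12\operatorname{dist}(\psi,\mathcal U_{\bar t})^2\qquad\text{for all }\psi\in\mathbf R^D.$$

# Appendices

## A. Proof of Lemma 1

By (7), $\eta(\xi^t+Y_t)=(u^t-z^t)+\sum_ip_iw_i(\alpha_i^t-z^t)$. Applying the identity

$$2\langle a-z^t,z^t-z\rangle=\|a-z\|^2-\|a-z^t\|^2-\|z^t-z\|^2$$

to each term gives

$$\begin{aligned}2\eta\langle\xi^t+Y_t,z^t-z\rangle={}&\|u^t-z\|^2-\|u^t-z^t\|^2-\|z^t-z\|^2-\Delta_t\\&+\sum_ip_iw_i\big(\|\alpha_i^t-z\|^2-\|z^t-z\|^2\big).\end{aligned}$$

The updates of $u$ and $\alpha$ give

$$\mathbf E_t\|u^{t+1}-z\|^2=\|z^t-z\|^2-2\eta\Big\langle\sum_i\delta_i^t,z^t-z\Big\rangle+\sum_i\frac{\eta^2}{p_i}\|\delta_i^t\|^2,$$

$$\mathbf E_t\sum_iw_i\|\alpha_i^{t+1}-z\|^2=\sum_iw_i\|\alpha_i^t-z\|^2+\sum_ip_iw_i\big(\|z^t-z\|^2-\|\alpha_i^t-z\|^2\big).$$

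Adding the last three equalities proves the lemma. ∎

## B. Proof of Lemma 2

Let $a_t=(u^t-z^0)+\sum_iw_i(\alpha_i^t-z^0)$. Then

$$V_t(z)=V_t(z^0)-2\langle a_t,z-z^0\rangle+2\|z-z^0\|^2.$$

Hence, simultaneously for all $z$,

$$V_{t+1}(z)-\mathbf E_tV_{t+1}(z)=\zeta_t-2\langle e_t,z-z^0\rangle,$$

where $\zeta_t=V_{t+1}(z^0)-\mathbf E_tV_{t+1}(z^0)$ and $e_t=a_{t+1}-\mathbf E_ta_{t+1}$ are martingale differences.

The part of $a_{t+1}$ that depends on the sampled index $i$ is $w_i(z^t-\alpha_i^t)-(\eta/p_i)\delta_i^t$. By (8) and $w_i\le\sqrt{w_i}$, its norm is at most $\frac32\sqrt{w_i}\|z^t-\alpha_i^t\|$. Therefore $\mathbf E_t\|e_t\|^2\le\frac94\Delta_t$.

Now sum Lemma 1 over $t$. Use (8), $V_{T+1}\ge0$, $V_1(z)=2\|z-z^0\|^2$ and Young's inequality. For all $\|z-z^0\|\le R$, this gives

$$2\eta\sum_t\langle v^t,z^t-z\rangle\le2R^2-\frac34\sum_t\Delta_t+\sum_t\zeta_t+\frac13\Big\|\sum_te_t\Big\|^2+3R^2.$$

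The right side does not depend on $z$, and its expectation is at most $5R^2$. Since $2\eta T=1/\sigma$, the lemma follows. ∎

## C. Proofs of Theorem 1 and Corollary 1

For $v\in B(z)+G(z)$, monotonicity gives $\langle v,z^t-z\rangle\le\langle v^t,z^t-z\rangle$. Averaging over $t$ and applying Lemma 2 proves Theorem 1.

For the corollary, let $\gamma=\ell_f/R$ and

$$\Psi(x,y)=r(x)+\gamma\langle y,g(x)\rangle-f^*(\gamma y).$$

Every $y$ with $f^*(\gamma y)<\infty$ has $\|y\|\le R$. Apply the method to the saddle operator of $\Psi$, whose components are $\gamma$ times those in (3). On $\operatorname{dom}B$ they are Lipschitz with constants $L_i=\ell_f(\ell_i/R+\ell_i')$.

Since $\Psi$ is convex-concave,

$$\langle v^t,z^t-(x^*,y)\rangle\ge\Psi(x^t,y)-\Psi(x^*,y^t)\ge\Psi(x^t,y)-\Phi(x^*).$$

Average over $t$, use convexity in $x$, and maximize over $y$. All points $(x^*,y)$ involved lie within $\sqrt5R$ of $z^0$. Lemma 2 therefore bounds the expected objective error by $25\sigma R^2$, which is the claim. ∎

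## D. Proofs of Theorems 2 and 3

Let $p_{\min}=N_{\min}/T$ and $\theta=\min\{\eta\mu/2,\ p_{\min}/4\}$. The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives

$$V_t(z^*)\le2\|u^t-z^t\|^2+2\Delta_t/p_{\min}+4\|z^t-z^*\|^2.$$

Consequently,

$$2\eta\mu\|z^t-z^*\|^2+\|u^t-z^t\|^2+\tfrac12\Delta_t\ge\theta V_t(z^*). \tag{16}$$

**Theorem 2.** Strong monotonicity gives $\langle v^t,z^t-z^*\rangle\ge\mu\|z^t-z^*\|^2$. Lemma 1, (8) and (16) then imply $\mathbf E_tV_{t+1}(z^*)\le(1-\theta)V_t(z^*)$. Finally, $T\theta=\frac14\min\{\mu/\sigma,N_{\min}\}$.

**Theorem 3.** Define

$$\varphi_i(z)=h_i(z)-h_i(z^*)-\langle\nabla h_i(z^*),z-z^*\rangle\ge0,\qquad \rho_i^t=\nabla h_i(\hat\beta_i^t)-\nabla h_i(\beta_i^t).$$

Now $v^t=\xi^t+G(z^t)+\sum_i\nabla h_i(\hat\beta_i^t)$. By (9) and strong monotonicity,

$$\langle v^t,z^t-z^*\rangle\ge\mu\|z^t-z^*\|^2+\sum_i\langle\nabla\varphi_i(\hat\beta_i^t),z^t-z^*\rangle.$$

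Dropping indices, write $z^t-z^*=(\hat\beta-z^*)+\frac{1-\tau}\tau(\hat\beta-\beta)$, where $\frac{1-\tau}{\tau}=2\eta H/p$. Convexity and smoothness give

$$\langle\nabla\varphi(\hat\beta),\hat\beta-z^*\rangle\ge\varphi(\hat\beta),\qquad \langle\nabla\varphi(\hat\beta),\hat\beta-\beta\rangle\ge\varphi(\hat\beta)-\varphi(\beta)+\frac{\|\rho\|^2}{2H}.$$

Therefore

$$2\eta\langle\nabla\varphi(\hat\beta),z^t-z^*\rangle\ge\frac{2\eta}\tau\big(\varphi(\hat\beta)-\varphi(\beta)\big)+2\eta\varphi(\beta)+\frac{2\eta^2}p\|\rho\|^2. \tag{17}$$

Applying (8) to the $G_i$ part of $\delta_i^t$, the last term of Lemma 1 is at most $\frac12\Delta_t+\sum_i(2\eta^2/p_i)\|\rho_i^t\|^2$. Set

$$W_t=V_t(z^*)+\sum_i\frac{2\eta}{p_i\tau_i}\varphi_i(\beta_i^t).$$

Lemma 1, (16) and (17) yield

$$\mathbf E_tW_{t+1}\le W_t-\theta V_t(z^*)-2\eta\sum_i\varphi_i(\beta_i^t)\le\big(1-\min\{\theta,\min_ip_i\tau_i\}\big)W_t.$$

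Here $T\theta$ is the exponent claimed in the theorem. It is the smaller term, because

$$Tp_i\tau_i=\frac{N_i}{1+2\eta TH_i/N_i}\ge\min\Big\{\frac{N_i}2,\frac1{4\eta T\chi}\Big\}\ge\frac12\min\Big\{N_i,\sqrt{\frac\mu\chi}\Big\}.$$

It remains to bound $W_1$. We have $\varphi_i(z^0)\le\frac{H_i}2\|z^0-z^*\|^2$ and $\eta H_i/p_i\le\frac12\sqrt{H_i/\mu}$. Hence

$$\frac{\eta H_i}{p_i\tau_i}=\frac{\eta H_i}{p_i}\Big(1+\frac{2\eta H_i}{p_i}\Big)\le1+\frac{H_i}\mu,$$

and $W_1\le(2+n+\sum_iH_i/\mu)\|z^0-z^*\|^2$. ∎

## E. Proof of Lemma 3

We have $\|d\|\le2\|z\|$ and $\|s\|\le3\|z\|$, so $\|P\|\le1+2+3(1+3)=15$. By (12), the second term in (15) has norm at most $L_i/128$. Thus $\|A_i\|\le L_i$.

Since $m_k+s_k/2=(x_k+qx_{k-1})/2$,

$$\langle Pz,z\rangle=\|x_0\|^2+\sum_k\Big(\frac{\|x_k\|^2-q^2\|x_{k-1}\|^2}2+\|s_k\|^2\Big)\ge\frac{1-q}2\big(\|x\|^2+\|s\|^2\big).$$

Also $\|m\|\le\|x\|+\|s\|/2$, which gives $\|z\|^2\le3(\|x\|^2+\|s\|^2)$. So $P$ is $(1-q)/6$-strongly monotone. Each $\mathbf X_i$ is skew-symmetric. Hence every $A_i$ is monotone, and their sum has modulus $\Lambda(1-q)/96=\mu$.

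Take $x_k=q^k\psi_k$ and $m_k=q^k(\psi_k+\psi_{k-1})/2$. Then $s_k=0$, and (14) gives $d_k=2\Omega_km_k$. Substituting into (15) shows that $\sum_iA_iz=b$. Each of the $4K+1$ blocks has norm at most one. ∎

## F. Proof of Lemma 4

Consider the span of the $e_S$ whose tiles all begin at or before $k$. On this subspace the operators $X_{I_i(k)}$ act by (13), and they preserve it. By induction, the vectors $\psi_k$ may therefore be computed using (13) alone.

Give each tile $I$ an independent uniform sign $\omega_I$, and let $\iota=\sqrt{-1}$. Identify $e_S$ with the function $\prod_{I\in S}(\iota\omega_I)$. This is an isometry into $L^2$, under which (13) is multiplication by $\iota\omega_I$. Since $(1+\iota a)/(1-\iota a)=\exp(2\iota\arctan a)$,

$$\psi_k=\exp(\iota\Theta_k),\qquad \Theta_k(\omega)=2\sum_{l=1}^k\arctan\Big(\sum_{i\text{ active}}\kappa_i\omega_{I_i(l)}\Big).$$

By (12), the arguments of $\arctan$ lie in $[-\frac1{16},\frac1{16}]$, even when the $\omega_I$ range over $[-1,1]$. On this interval, $0.99\le\arctan'\le1$ and $|\arctan''|\le1$. Put $\theta_i=2\kappa_i\lambda_i=\sqrt{w_i}/4$.

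Let $\Pi_I$ be the orthogonal projection onto the span of the $e_S$ with $I\in S$. Then $(\Pi_I\psi)(\omega)=\frac12(\psi(\omega)-\psi(\omega'))$, where $\omega'$ is $\omega$ with the sign $\omega_I$ reversed.

**Part 1.** Let $\Pi_{\mathcal E}$ project onto the span of the $e_S$ with $S\in\mathcal E$. It acts only on the signs of tiles that end by $k$. So it commutes with multiplication by any function that does not depend on those signs.

Write $\psi_K=U\psi_k$, where $U=\exp(\iota(\Theta_K-\Theta_k))$. The factor $U$ does not depend on those signs, and $\psi_k$ does not depend on $\omega_I$. Therefore

$$\Pr(\mathcal E)=\|\Pi_{\mathcal E}\psi_k\|^2,\qquad \Pr(I\in\mathsf S,\ \mathcal E)=\|(\Pi_IU)\cdot\Pi_{\mathcal E}\psi_k\|^2.$$

Pointwise, $|\Pi_IU|=\sin\vartheta$, where $\vartheta$ is half the absolute change in $\Theta_K$ caused by reversing $\omega_I$. The bounds on $\arctan'$ give $0.99\,\theta_i\le\vartheta\le\theta_i\le1/4$. Hence $|\Pi_IU|^2\ge\theta_i^2/2=w_i/32$.

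**Part 2.** Up to sign, $\Pi_I\Pi_J\psi_K$ is the average of $\partial_I\partial_J\psi_K$ over $(\omega_I,\omega_J)\in[-1,1]^2$. We have

$$|\partial_I\Theta_K|\le\theta_i,\qquad |\partial_J\Theta_K|\le\theta_j,\qquad |\partial_I\partial_J\Theta_K|\le2\kappa_i\kappa_j\min\{\lambda_i,\lambda_j\}\le\theta_i\theta_j.$$

Thus

$$|\partial_I\partial_J\psi_K|^2=(\partial_I\partial_J\Theta_K)^2+(\partial_I\Theta_K\,\partial_J\Theta_K)^2\le2\theta_i^2\theta_j^2=w_iw_j/128.$$

The claim follows because $\Pr(I,J\in\mathsf S)=\|\Pi_I\Pi_J\psi_K\|^2$.

**Part 3.** The factor $\exp(\iota(\Theta_k-\Theta_K))$ has modulus one and does not depend on the signs of tiles that end by $K$. As in Part 1, $\|\Pi_{\mathcal E}\psi_k\|=\|\Pi_{\mathcal E}\psi_K\|$ for every event determined by $S_K$. Also $\mathsf S=\mathsf S_K$, because every $\lambda_i$ divides $K$. ∎

## G. Proof of Lemma 5

Fix the sequence $(i_1,\dots,i_{\bar t})$. For $0\le k\le K$, let $a_k$ be the least $t\ge0$ such that $\mathsf S_k$ fits $(i_1,\dots,i_t)$. If there is no such $t\le\bar t$, put $a_k=\bar t+1$. Then $a_k$ is nondecreasing in $k$ and is determined by $\mathsf S_k$. Moreover, $\Pr(a_k\le\bar t)\ge\pi$.

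For $0\le t\le\bar t$, let $\nu_i(t)$ be the first position after $t$ that carries the index $i$, or $\bar t+1$ if there is none. Suppose that a tile $I$ with label $i$ and interval $\{k+1,\dots,k+\lambda_i\}$ belongs to $\mathsf S$, and that $a_k\le\bar t$. Every tile of $\mathsf S_k$ precedes $I$, so

$$a_{k+\lambda_i}\ge\nu_i(a_k). \tag{18}$$

**Step 1: a clock for the sequence.** Let $\mathsf k$ be uniform on $\{1,\dots,K\}$ and independent of $\mathsf S$. Define the deterministic function $F(t)=\Pr(a_{\mathsf k}<t)$. For active $i$, call a position $t\le\bar t$ *$i$-cheap* if

$$F(\nu_i(t))-F(t)<256\lambda_i/K.$$

The positions $0,\dots,\bar t$ split into at most $n_i+1$ runs on which $\nu_i$ is constant. The cheap positions of a run form a final segment of it. Applying the definition to the first position of that segment shows that $a_{\mathsf k}$ lies in the segment with probability less than $256\lambda_i/K$. Hence

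$$\Pr(a_{\mathsf k}\text{ is }i\text{-cheap})\le256(n_i+1)\lambda_i/K. \tag{19}$$

**Step 2: counting good tiles.** Call a tile with label $i$ and interval $\{k+1,\dots,k+\lambda_i\}\subseteq\{1,\dots,K\}$ *good* if $a_k\le\bar t$ and $a_k$ is not $i$-cheap. If $a_k$ is $i$-cheap, then one of two things happens.

- We have $a_{k+\lambda_i}<\nu_i(a_k)$. Then $a_l$ is $i$-cheap for every $l$ in the tile.
- We have $a_{k+\lambda_i}\ge\nu_i(a_k)$, so the process leaves a run. Each run is left at most once. For any value of $\mathsf S$, this happens for at most $n_i+1$ tiles with label $i$.

Combining these cases with (19) gives

$$\Pr(I_i(\mathsf k)\text{ is good})\ge\pi-257(n_i+1)\lambda_i/K. \tag{20}$$

**Step 3: two bounds on the covered fraction.** Let $\mathcal C$ be the event that $\mathsf k$ lies in a good tile belonging to $\mathsf S$. Whether a tile beginning at $k+1$ is good is determined by $\mathsf S_k$. Bonferroni's inequality, Parts 1 and 2 of Lemma 4, and (20) therefore give

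$$\Pr(\mathcal C)\ge\frac1{32}\sum_{i\text{ active}}w_i\Big(\pi-\frac{257(n_i+1)\lambda_i}K\Big)-\frac1{256}.$$

Here we used $\sum_{i<j}w_iw_j\le1/2$.

On the other hand, by (18), $F(a_k)$ increases by at least $256\lambda_i/K$ across each good tile of $\mathsf S$ with label $i$. The intervals are dyadic, so the distinct maximal intervals among these tiles are disjoint and have the same union. The sequence $F(a_k)$ is nondecreasing and lies in $[0,1]$. Thus the union has at most $K/256$ points, and $\Pr(\mathcal C)\le1/256$.

Comparing the two bounds and using (11) and (12), we obtain

$$\frac34\pi\le\frac14+\frac{257}{8192}\sum_i\frac{w_i(n_i+1)}{N_i}.$$

Since $\frac43\cdot\frac{257}{8192}<\frac1{18}$, the lemma follows. ∎

## H. Proof of Lemma 6

We generate $Q$ gradually. At every moment, $Q$ has been specified on a subspace $\mathcal K$, and every vector submitted or received lies in $Q\mathcal K$. Conditionally on the past, $Q$ is uniform among the orthogonal extensions of this partial map. Initially $\mathcal K=\operatorname{span}\{\psi_0\otimes e\}$.

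Let $\zeta_1,\zeta_2,\dots$ be independent standard Gaussian vectors in $\mathbf R^D\otimes\mathbf R^M$. Suppose a submitted vector has a nonzero component $v_\perp$ orthogonal to $Q\mathcal K$. Then $Q^Tv_\perp/\|v_\perp\|$ is uniform on the unit sphere of $\mathcal K^\perp$. We generate it as the normalized projection onto $\mathcal K^\perp$ of the next unused $\zeta_l$. This replaces $\mathcal K$ by $\mathcal K+\operatorname{span}\{\zeta_l\}$.

After all submissions of a sample have been processed, the vectors $(X\otimes\mathrm{Id})Q^Tv$ are determined. We add them to $\mathcal K$, drawing the images of any new directions with separate randomness. Output vectors are processed as submissions.

View each $\zeta_l$ as $D$ vectors in $\mathbf R^M$. Let $E_l$ be the span of these vectors for $\zeta_1,\dots,\zeta_l$. The space $\mathbf R^D\otimes E_l$ is invariant under every $X\otimes\mathrm{Id}$. By induction, after $t$ samples and $l$ Gaussian vectors,

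$$\mathcal K\subseteq\mathcal U_t\otimes e+\mathbf R^D\otimes E_l. \tag{21}$$

Put $l_0=\lceil24k_0(T_0+1)\rceil$ and take $M\ge48Dl_0$. By Markov's inequality, more than $l_0$ Gaussian vectors are used with probability at most $1/24$.

The subspace $E_{l_0}$ is uniformly distributed and has dimension $Dl_0$. The squared projection of $e$ onto it therefore has mean at most $1/48$, and exceeds $1/2$ with probability at most $1/24$.

Outside these two events, let $e'$ be the projection of $e$ onto $E_{l_0}^\perp$, so that $\|e'\|^2\ge1/2$. By (21), the orthogonal projection onto $\mathcal U_{\bar t}^\perp\otimes\operatorname{span}\{e'\}$ annihilates $Q^T\hat x$. It maps $\psi\otimes e$ to a vector of norm $\operatorname{dist}(\psi,\mathcal U_{\bar t})\|e'\|$. This proves the lemma. ∎

## I. Proof of Theorem 4

In the system (15), replace $\mathcal H$ by $\mathcal H\otimes\mathbf R^M$, each $X_I$ by $Q(X_I\otimes\mathrm{Id})Q^T$, and $\psi_0$ by $Q(\psi_0\otimes e)$. The operator $P$ only forms scalar combinations of blocks, so it does not depend on $Q$. Lemma 3 still holds, now with $x_k^*=q^kQ(\psi_k\otimes e)$. Multiplying $b$ by a constant gives $\|z^*\|=R$; we suppress this constant.

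Let $\mathcal X_i$ consist of the $X_I$ with label $i$. A sample of component $i$ can be answered by one sample of the oracle in Lemma 6, with $k_0=4K+1$. Condition (10) bounds the expected number of samples by $2\max_iN_i/w_i$. So Lemma 6 applies for large $M$.

We claim that $\mathcal U_t$ lies in the span of the $e_S$ for which $S$ fits $(i_1,\dots,i_t)$. Suppose that $S$ fits the first $t-1$ indices, that $I$ has label $i_t$, and that $X_Ie_S\ne0$. Then $I$ precedes no tile of $S$. So $S\cup\{I\}$ fits with $t(I)=t$, and $S\setminus\{I\}$ also fits. The claim follows by induction.

Let $\pi$ be the quantity in Lemma 5 for the realized sequence of indices. By the claim and Part 3 of Lemma 4,

$$\operatorname{dist}(\psi_k,\mathcal U_{\bar t})^2\ge1-\pi\qquad(K\le k\le2K).$$

Lemma 5 holds for every sequence, so it applies however the sequence was chosen. By (10) and $N_i\ge1$, we get $\mathbf E[\pi]\le\frac13+\frac3{18}=\frac12$. Thus $\pi\le3/4$ with probability at least $1/3$.

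With probability at least $\frac13-\frac1{12}=\frac14$, the conclusion of Lemma 6 holds as well. In that case

$$\|\hat z-z^*\|^2\ge\sum_{k=K}^{2K}\frac{q^{2k}}8\ge\frac{q^{4K}}{32}\|z^*\|^2.$$

Since $q\ge1/2$ and $K<2^{16}\Lambda/\sigma$,

$$q^{2K}\ge\exp(-384K\mu/\Lambda)\ge\exp(-2^{25}\mu/\sigma).$$

The probability above is an average over $Q$, so some fixed $Q$ has the stated property. ∎

## J. Proofs of Corollaries 2 and 3

**Corollary 2.** The upper bounds are Theorem 1 and Corollary 1. For the lower bounds, take $\mu=2^{-25}\sigma$ in Theorem 4. This is allowed because $\sigma\le\Lambda$. With probability at least $1/4$, we then have $\|\hat z-z^*\|\ge\|z^*\|/17$.

For Part 1, take $B=0$, $G_i(z)=A_iz-b/n$ and $\|z^*\|=R/2$. The gap is always nonnegative, as $z=z^*$ shows. On the event above, let $z$ be the point of the segment $[z^*,\hat z]$ at distance $R/68$ from $z^*$. Then $\|z\|\le R$ and $\langle G(z),\hat z-z\rangle\ge\mu(R/68)^2$.

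For Part 2, take $L_i=\ell_i$, $\|z^*\|=R$, $g_i(x)=A_ix-b/n$, $f=\ell_f\|\cdot\|$ and $r=0$. Strong monotonicity gives $\Phi(\hat z)-\Phi(z^*)\ge\ell_f\mu\|\hat z-z^*\|$.

Both lower bounds use only (10).

**Corollary 3.** For $s>0$, put $\hat N_i=sL_i^{2/3}c_i^{-1/3}$. Then

$$\sum_ic_i\hat N_i=sZ,\qquad L_i^2/\hat N_i^3=c_i/s^3.$$

Every allocation with $N_i\ge\hat N_i$ therefore has $\sigma\le\sqrt Z/s$.

For the upper bound in Part 1, take $s=5R^2\sqrt Z/\epsilon$ and $N_i=\lceil\hat N_i\rceil$ in Theorem 1. For Part 2, take $s=4\log(2/\epsilon)\sqrt Z/\mu$ and $N_i=\lceil\hat N_i+4\log(2/\epsilon)\rceil$ in Theorem 2.

Conversely, suppose an algorithm has expected cost at most $C$ on every instance. Take $s=4(C+c)/Z$ and $N_i=\lceil\hat N_i\rceil$. The indices with $\hat N_i<1$ contribute at most $c\le sZ/2$ to $\sum_ic_i\hat N_i$. The other indices have $N_i\le2\hat N_i$. Hence

$$\sigma^2\ge\frac{Z}{8s^2},\qquad \frac{w_i}{N_i}=\frac{L_i^2}{N_i^3\sigma^2}\le\frac{8c_i}{sZ}=\frac{2c_i}{C+c}.$$

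So (10) holds, and $\sigma\ge Z^{3/2}/(12(C+c))$. The lower bound in Part 1 now follows from the proof of Corollary 2. For Part 2, Theorem 4 gives $\epsilon\ge\frac1{144}\exp(-2^{26}\mu/\sigma)$, which rearranges to the claim. ∎

## K. Proof of Proposition 1

Choose $i$ with $H_i/N_i^2=\chi$. Take $B=\mu\,\mathrm{Id}$, all $G_j=0$, and $h_j=0$ for $j\ne i$. Define $q\in(0,1)$ by $q+q^{-1}-2=4\mu/H_i$. Since $2\cosh a-2\ge a^2$, we have $q\ge\exp(-2\sqrt{\mu/H_i})$.

Let $k=2N_i+3$. Let $W$ be the $2k\times2k$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-q)$. Then $0\preceq W\preceq4\,\mathrm{Id}$. Take $\nabla h_i(z)=\frac{H_i}4(Wz-e_1)$. Substitution shows that the solution of (9) is $(q,q^2,\dots,q^{2k})$.

Enlarge and rotate this instance as in Lemma 6, with $\psi_0=e_1$, $\mathcal X_i=\{W\}$ and the other families empty. By Markov's inequality, $n_i\le k-1$ with probability at least $1/2$. In that case $\mathcal U_{\bar t}\subseteq\operatorname{span}\{e_1,\dots,e_k\}$.

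The last $k$ coordinates carry a fraction at least $q^{2k}/2$ of the squared norm of the solution. By Lemma 6, $\|\hat z-z^*\|\ge\frac12q^k\|z^*\|$ with probability at least $\frac12-\frac1{12}\ge\frac14$. Since $k\le5N_i$, we have $q^k\ge\exp(-10\sqrt{\mu/\chi})$. Fixing a suitable $Q$ completes the proof. ∎
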